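# RECOGNIZING AND GENERATING FINITE COMPLETE DOWNWARD COVER SETS OF CLAUSES WITH FUNCTION SYMBOLS

Claude

*Autonomous unpublished manuscript*

▷ A downward refinement step can be finite, proper, and complete only if the refined clause has a finite and complete set of downward covers. We study these sets in the θ-subsumption ordering on all clauses of a finite first-order language, with no bound on arities, constants, or term depth. We first show that it is decidable in polynomial time whether a reduced clause has such a set. Our main result is that, when it does, the set can be generated in incremental quasi-polynomial time. Let $N$ be the size of the language, the clause, and the covers found so far. Then $N^{O(\log N)}$ steps decide whether a cover is missing, and a missing cover is constructed at an additional factor polynomial in its size. Two lower bounds delimit this result. Under the Exponential Time Hypothesis, these sets cannot be generated in output-polynomial time. For arbitrary reduced clauses, it is EXPTIME-hard to decide whether there is any downward cover at all. ◁

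## 1. INTRODUCTION

### 1.1. Refinement Operators and Cover Sets

When a top-down learner refutes a clause, it replaces the clause by specializations. These should be finite in number, strictly more specific than the refuted clause, and together general enough that no candidate is lost. Van der Laag and Nienhuys-Cheng [9] showed that these demands require a finite and complete set of *downward covers*, that is, of most general proper specializations. They also showed that $q\leftarrow p(X,Y),p(Y,X)$ has no such set. Hence there is no ideal downward refinement operator for θ-subsumption, and they went on to construct one for a finite search space.

Three questions about the unrestricted space remain. Which clauses have a finite and complete cover set? How can the covers be constructed? How can we tell that none has been overlooked? The difficulty of constructing covers is the first of the problems listed in [9]. The last question matters as well, since Shapiro's original operator was intended to be complete and was not (see [9]).

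### 1.2. Recognizing and Generating Cover Sets

We answer these questions for reduced clauses $C$ of an arbitrary finite language, which is part of the input.

1. It is decidable in polynomial time whether $C$ has a finite and complete downward cover set (Theorem 3.1).
2. If it has one, the covers can be generated in incremental quasi-polynomial time. Completeness of a given set of reduced proper specializations can then also be decided in quasi-polynomial time (Theorem 5.1 and Corollary 5.1).

We also obtain a locally finite and complete refinement operator that is proper at every clause where any such operator can be proper (Corollary 5.2).

The second result is the main one. Each cover arises by adding a tree-shaped set of literals to $C$. We show that a branch of a missing tree either occurs in a known tree or yields a proof that something is missing. A smallest unknown branch is therefore assembled from known branches. There may be exponentially many ways to assemble them, but a halving argument shows that $O(\log^2N)$ guessed bits suffice to expose the omission.

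### 1.3. Limits of These Results

Under the Exponential Time Hypothesis, quasi-polynomial time cannot be replaced by polynomial time, even for a language with only three binary predicates (Theorem 6.1). The assumption that the cover set is finite and complete cannot be dropped either. Without it, deciding whether a reduced function-free clause has any downward cover is EXPTIME-hard (Theorem 6.2).

### 1.4. Related Work

For function-free clauses, θ-subsumption is the homomorphism ordering of relational structures. Nešetřil and Tardif [11] characterized its covers by trees. Larose, Loten, and Tardif [10] showed that *finite duality* is decidable in polynomial time for cores and is NP-complete in general. Theorem 3.1 is a reduction to their test, which we run implicitly on a structure with exponentially many relations.

Ten Cate, Dalmau, Funk, and Lutz [4] study the function-free counterparts of our other questions. They compute complete sets of obstructions in doubly exponential time. They show that verifying such a set is NP-hard and in exponential time, and they leave its exact complexity open. They also prove that the existence of a weakly most general query fitting positive and negative examples is EXPTIME-complete. Theorem 6.2 needs only a single clause.

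Without function symbols, the frontier of Section 4.2 is that of ten Cate and Dalmau [3], who build on [11]. The generalization loop in Theorem 4.1 also follows [3]. We add the treatment of terms and a lifting lemma for arbitrary subtrees.

For function-free clauses with unary predicates, generating covers includes generating the minimal transversals of a hypergraph. Fredman and Khachiyan [7] solved that problem in quasi-polynomial time. Elbassioni [5] extended their result to distributive lattices, whereas the problem is intractable for general lattices [1]. Our halving by majorities follows the idea of Boros and Makino [2]. It does not apply directly, because a tree can be folded onto a clause in exponentially many ways. Lemmas 5.1–5.3 remove this obstacle.

## 2. NOTATION AND DEFINITIONS

### 2.1. Clauses

The language $\mathscr L$ has finitely many predicate and function symbols, with arities written in unary. Constants are function symbols of arity 0. A clause $E$ is a finite set of literals. We write $|E|$ for the number of its literals, and its *size* is its number of symbol occurrences.

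- $E\succeq G$ ($E$ *subsumes* $G$) if $E\theta\subseteq G$ for some substitution $\theta$. The strict part is $\succ$, and the equivalence is $\sim$.
- $E$ is *reduced* if it is equivalent to no proper subset of itself. Equivalent reduced clauses are variants [12].
- $E+G$ is the union of $E$ and $G$ after their variables have been renamed apart.
- $sub(E)$ is the set of all terms and subterms of $E$.
- $L[t]_\omega$ is the literal $L$ with the subterm at position $\omega$ replaced by $t$.

We use two facts from [9, Lemmas 4.1 and 4.2]. If $E\theta=E$, then some power of $\theta$ is the identity on $var(E)$. If $C$ is reduced, $C\subseteq E$, and $E\succeq C$, then $E\theta\subseteq C$ for some $\theta$ that is the identity on $var(C)$.

### 2.2. Covers and Obstructions

Throughout, $C$ is the clause to be refined.

- $G$ is a (downward) *cover* of $C$ if $C\succ G$ and no clause lies strictly between them. A *cover set* contains one clause from every equivalence class of covers.
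- A set of proper specializations of $C$ is *complete* if every proper specialization is subsumed by one of its members.
- An *obstruction* is a clause that does not subsume $C$. It is *critical* if no proper subset is an obstruction.
- $C$ is *bounded* if, for some $m$, every obstruction contains an obstruction with at most $m$ literals.

Up to equivalence, the proper specializations of $C$ are the clauses $C+E$ with $E$ an obstruction.

### 2.3. Trees

The *incidence graph* of a clause joins a literal to a variable by one edge for each occurrence of the variable in the literal.

- A *tree* is a nonempty clause whose incidence graph is connected and has no cycles or parallel edges. Its literals are therefore *linear*: they repeat no variable.
- A variable of a tree is *shared* if it occurs in at least two literals.
- Let $x$ be a shared variable of the literal $L$. The *branch at $x$ through $L$* consists of the literals reachable from $L$ without passing $x$. Its *root* is $x$.
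- A *lift of $R$ to $E$ along $\theta$* is a substitution $s$ with $Rs\subseteq E$ and $xs\theta=x$ for all $x\in var(R)$. Then $Rs$ is a variant of $R$.

Whether an acyclic clause subsumes a given clause is decidable in polynomial time by dynamic programming. This remains true if some variables have prescribed images and the clause is acyclic in the others.

### 2.4. Finite Duality

An *instance* over a finite relational structure $\mathbf A$ is a finite set of constraints that use its relations. $\mathbf A$ has *finite duality* if there is a bound on the size of minimal unsolvable instances. It is a *core* if all its endomorphisms are bijective. An element $b\ne a$ *dominates* $a$ if replacing one occurrence of $a$ by $b$ in a tuple of a relation always gives a tuple of that relation.

**Theorem 2.1** ([6, 10, 11]; all three parts can be found in [10]).

1. *If $\mathbf A$ has finite duality, then some unsolvable tree instance maps homomorphically to each unsolvable instance, and the hyperedge consistency check decides solvability.*
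2. *Let $\mathbf A$ be a core. Starting from $\mathbf A^2$, delete a dominated pair outside the diagonal and pass to the induced substructure, for as long as possible. Then $\mathbf A$ has finite duality iff only the diagonal remains.*
3. *For every $\mathbf A$ and every $g$, some unsolvable instance without cycles shorter than $g$ maps homomorphically to each unsolvable instance.*

## 3. EXISTENCE OF FINITE COMPLETE COVER SETS

### 3.1. Bounded Clauses

**Lemma 3.1.** *The following are equivalent:*

1. *$C$ has a finite and complete cover set.*
2. *$C$ has a finite and complete set of proper specializations.*
3. *$C$ is bounded.*

PROOF. Clearly 1 implies 2. Assume 2, and let $m$ bound the number of literals of the members. For an obstruction $E$, some member $G$ subsumes $C+E$. Hence $G\succeq C+E_0$ for some $E_0\subseteq E$ with $|E_0|\le m$. Since $G\not\succeq C$, the clause $E_0$ is an obstruction.

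Assume 3, and let $h$ be the greatest length of a position in $C$. If a literal has positions of length $h+1$, replacing the subterms there by new variables gives a one-literal obstruction. So every obstruction is subsumed by one with at most $m$ literals and no position longer than $h+1$. Up to renaming there are finitely many such obstructions $E$. The most general of the clauses $C+E$ give a complete cover set. □

If $sub(C)$ is empty, then $C$ is bounded and the rest of this section is trivial. Otherwise define a structure $C^*$ with universe $sub(C)$. For every linear literal $A$ with variables $x_1,\dots,x_n$ ($n\geq1$) that has an instance in $C$, it has the relation
$$\{(x_1\theta,\dots,x_n\theta)\mid A\theta\in C\}.$$
Up to renaming there are finitely many such $A$.

Every literal of a clause $E$ is obtained from a linear literal by identifying variables. If one of these linear literals has no instance in $C$, it is an obstruction by itself. Otherwise the nonground literals of $E$ form an instance over $C^*$, which is solvable iff $E\succeq C$. Every instance arises in this way. Thus $C$ is bounded iff $C^*$ has finite duality.

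**Lemma 3.2.** *Let $C$ be bounded. For every obstruction $E$ there are a tree obstruction $X$ and a substitution $\theta$ of variables for variables with $X\theta\subseteq E$. Moreover, $E\succeq C$ is decidable in time polynomial in the sizes of $E$ and $C$.*

PROOF. Apply Theorem 2.1(1) to $C^*$. The consistency check needs only the relations that occur in $E$, and each has at most $|C|$ tuples. □

### 3.2. A Polynomial Test

Let $P\subseteq sub(C)^2$.

- A pair of terms is *aligned* if it belongs to $P$, or if both terms have the same outer function symbol and all corresponding pairs of arguments are aligned.
- An *occurrence* of $(s,t)$ consists of literals $L,M\in C$ and a position $\omega$ at which they have $s$ and $t$, respectively. We require that $L$ and $M$ have the same sign and the same symbols above $\omega$, and that all pairs of subterms hanging off the path to $\omega$ are aligned.
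- $(s',t')$ *replaces* $(s,t)$ if $L[s']_\omega\in C$ and $M[t']_\omega\in C$ for every occurrence of $(s,t)$.

```
P := sub(C) × sub(C)
while some (s,t) ∈ P with s ≠ t is replaced by another pair of P do
    P := P \ {(s,t)}
accept iff P contains only pairs (t,t)
```

**Theorem 3.1.** *This algorithm runs in polynomial time. It accepts a reduced clause $C$ iff $C$ has a finite and complete downward cover set.*

PROOF. There are polynomially many pairs and occurrences, and alignment is computed bottom up. This gives the time bound.

Let $C^{**}$ be $C^*$ with a singleton relation for each element. It is a core. If it has finite duality, so does $C^*$.

Conversely, let $C$ be bounded by $m$, and take an unsolvable instance over $C^{**}$. If a variable has two different singleton constraints, these two are already unsolvable. Otherwise write the remaining constraints as a clause $E$, and replace each variable that has a singleton constraint by the prescribed term of $C$.

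If $C\cup E$ subsumed $C$, it would do so by a substitution fixing $var(C)$, and this would solve the instance. So $C\cup E$ contains an obstruction with at most $m$ literals. The corresponding constraints, with the singleton constraints on their variables, are unsolvable. Thus $C^{**}$ has finite duality iff $C$ is bounded.

Now consider the substructure of the square of $C^{**}$ induced by $P$. Singleton relations involve only diagonal pairs. Any other tuple comes from two literals of $C$ and a common linear generalization whose variable positions all carry pairs of $P$. For $(s,t)\in P$, such a generalization with a variable at $\omega$ exists precisely in the situation that defines an occurrence. So replacement is domination. Theorem 2.1(2) and Lemma 3.1 finish the proof. □

*Example.* For $C=\{p(X,Y),p(Y,X)\}$, neither $(X,Y)$ nor $(Y,X)$ can be deleted. This recovers the negative result of [9].

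Now let $C=\{p(f(X))\}$ in the language with unary symbols $p,f,g$. The pairs outside the diagonal have no occurrences, so $C$ is accepted. Its five covers are obtained by adding one of
$$\{\neg p(Y)\},\quad\{p(g(Y))\},\quad\{p(f(f(Y)))\},\quad\{p(f(g(Y)))\},\quad\{p(Y),p(f(Y))\}.$$

## 4. THE STRUCTURE OF DOWNWARD COVERS

In this section $C$ is reduced, and $T$ is an obstruction that shares no variable with $C$. Boundedness is assumed only where stated.

### 4.1. Critical Obstructions

A critical obstruction is connected and has no literal in common with $C$.

**Lemma 4.1.** *Let $T$ be critical, and let $E\pi\subseteq C\cup T$.*

1. *If $E$ is an obstruction, then $T\subseteq E\pi$.*
2. *If $T\succeq E$, then $T$ has a lift to $E$ along $\pi$.*

PROOF. If $E\pi$ misses a literal of $T$, then $E\pi\succeq C$. This proves 1. If $Th\subseteq E$, then $Th\pi=T$ by 1 and counting. Some power $(h\pi)^k$ is the identity on $var(T)$, and $(h\pi)^{k-1}h$ is a lift. □

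### 4.2. Seeds and Frontiers

A *seed* of a tree $R$ is a term $f(x_1,\dots,x_n)$ of $R$, $n\ge0$, whose arguments are variables that occur in $R$ only inside this term. Every constant of $R$ is a seed. A seed with two or more variables occurs in only one literal.

**Lemma 4.2.** *Every nonvariable term $t$ of a tree $R$ contains a seed of $R$, or contains a variable that occurs in a literal of $R$ in which $t$ does not occur.*

PROOF. Suppose that every literal containing a variable of $t$ contains $t$. Since literals are linear, the variables of $t$ occur only inside $t$. A smallest nonvariable subterm of $t$ is then a seed. □

Let $T$ be a tree. Introduce a new variable $x_L$ for every literal $L\in T$ and variable $x$ of $L$. Introduce a new variable $w^\circ$ for every seed $w$ of $T$.

- The *versions* of a variable $x$ are its copies $x_L$.
- The versions of a nonvariable term or literal are obtained by replacing each argument, independently, by one of its versions. A seed $w$ has the additional version $w^\circ$.
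- The *principal* version of a literal $L$ replaces each variable $x$ by $x_L$. Its other versions are *foreign*.
- The *frontier* $fr(T)$ consists of $C$, all foreign versions of literals of $T$, and all literals $L[a^\circ]_\omega$ where $L\in C$ has a constant $a$ of $T$ at $\omega$.
- A *witness* for $T$ is a substitution $\delta$ with $fr(T)\delta\subseteq C$ that is the identity on $var(C)$. One exists iff $fr(T)\succeq C$.

**Lemma 4.3.** *If $T$ is a critical tree, then $C\succeq fr(T)\succ C+T$.*

PROOF. Let $\pi$ send $x_L$ to $x$ and $w^\circ$ to $w$. Then $fr(T)\pi\subseteq C\cup T$. If $T\succeq fr(T)$, Lemma 4.1 gives a lift, which sends each $x$ to some $x_{\lambda(x)}$.

The image of every literal $L$ is foreign, so $L$ has a variable $x$ with $\lambda(x)\neq L$. Walk from $L$ through $x$ to $\lambda(x)$, and repeat. This is an infinite walk that never turns back, which is impossible in a finite tree. □

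The *units* of a literal are its occurrences of seeds and its occurrences of variables outside seeds. A version of the literal is an independent choice of a version for each unit.

**Lemma 4.4.** *Let $T$ be a tree obstruction. A subset $fr_0(T)\supseteq C$ of $fr(T)$ with the following property can be computed in polynomial time. If $fr_0(T)\delta\subseteq C$, then $\delta$ is injective on the versions of each literal, each literal has at most $|C|+1$ versions, and $fr_0(T)=fr(T)$.*

PROOF. Keep $C$, the literals $L[a^\circ]_\omega$, and all versions that differ from a principal version in exactly one unit. In addition, keep $|C|+1$ foreign versions of each literal, or all of them if there are fewer.

Let $fr_0(T)\delta\subseteq C$ and $L\in T$. Send each variable $y$ to $y_M\delta$, where $M$ is the first literal on the path from $y$ to $L$. Every literal other than $L$ becomes the image of a version with exactly one changed unit, so it is sent into $C$. Since $T$ is an obstruction, $\delta$ does not send the principal version of $L$ into $C$.

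Of two distinct versions of a unit, at least one is used in the principal version of some literal. Replacing it there by the other gives a member of $fr_0(T)$. So the two have different images under $\delta$.

Hence $\delta$ is injective on the versions of each literal. At most $|C|$ foreign versions of a literal can then have been kept, so all of them were kept. □

Put $\ell=\lfloor\log_2(|C|+1)\rfloor$. An occurrence of a function symbol is *lowest* if all its arguments are variables. A literal is *thin* if it has at most $\ell$ lowest occurrences.

**Corollary 4.1.** *If a tree obstruction $T$ has a witness, then each $L\in T$ is thin and has at most $\ell$ shared variables. The path to a lowest occurrence in $L$, with the symbols above that occurrence, also appears in a literal of $C$.*

PROOF. At most $\ell$ units of $L$ have two or more versions. Each shared variable is such a unit or lies in one, and no unit contains two shared variables. Each lowest occurrence is a seed, or has a shared argument that is a unit. Changing that unit in the principal version and applying the witness gives the required literal of $C$. □

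### 4.3. The Lifting Lemma

Let $T$ be a tree obstruction with witness $\delta$. For each nonvariable term $t$ of $T$, fix a version $t^\flat$ by Lemma 4.2. Either a seed $w$ in $t$ is replaced by $w^\circ$, or a variable $x$ is replaced by $x_M$ for a literal $M$ that does not contain $t$. A version of a literal that has $t^\flat$ in place of an occurrence of $t$ is always foreign.

For every $c\in sub(C)$ take a new variable $\hat c$, called a *marker*. Let $R\subseteq T$ be a subtree. We assign *$R$-values* to terms and literals whose variables are markers or variables of $C$ or $R$.

- The only value of $\hat c$ is $c$. A variable of $C$ is its own only value.
- The values of $x\in var(R)$ are the terms $x_L\delta$ for the literals $L\in R$ that contain $x$.
- The values of a nonvariable term or literal are obtained by replacing each argument, independently, by one of its values. A seed $w$ of $R$ has the additional value $w^\flat\delta$.

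A literal is *$R$-safe* if all its values belong to $C$.

For a constant $a$ of $T$ we have $a^\flat=a^\circ$. By the definition of $fr(T)$, replacing an occurrence of $a$ by $a^\circ\delta$ in a literal of $C$ gives a literal of $C$. So the additional values of constants can be ignored when safety is tested. In particular, all literals of $C$ are safe.

**Lemma 4.5.** *Let $R$ be a subtree of $T$.*

1. *The variables of $T$ outside $R$ can be replaced by markers so that every literal of $T\setminus R$ becomes $R$-safe.*
2. *Let every literal of $X\theta$ be $R$-safe or belong to $R$. Then $R$ has a lift to $X$ along $\theta$, or there is an $h$ such that $Xh\subseteq C$ and $uh$ is a value of $u\theta$ for every $u\in var(X)$.*

PROOF. (1) Replace $y\notin var(R)$ by the marker of $y_M\delta$, where $M$ is the first literal on the path from $y$ to $R$. This term belongs to $sub(C)$, because $y_M$ occurs in a foreign version of $M$.

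Let $L\in T\setminus R$, and let $y$ be its variable nearest to $R$. Every value of the resulting literal is the $\delta$-image of a version of $L$. This version uses some $w^\flat$, or it uses a copy $y_M$ with $M\neq L$. It is therefore foreign, and its image lies in $C$.

(2) Assume that there is no lift. Root $R$ at a literal $L_0$, so that every variable of $R$ has one parent literal and possibly some child literals. Define $uh$ as follows.

- Suppose $u\theta=x\in var(R)$. If for some child $M$ the branch of $R$ at $x$ through $M$ has no lift sending $x$ to $u$, let $u$ *choose* such a child. Otherwise let $u$ choose the parent $M$ of $x$. Put $uh=x_M\delta$.
- Suppose $u\theta=t$ is a nonvariable term of $R$. Apply Lemma 4.2 to $R$. Replace in $t$ a seed $w$ of $R$ by $w^\flat$, or a variable $x$ by $x_M$ for some $M\in R$ not containing $t$. Replace every other variable $y$ by any $y_L$ with $L\in R$. Let $uh$ be the $\delta$-image of this version.
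- In all other cases let $uh$ be any value of $u\theta$.

In each case $uh$ is a value of $u\theta$. Let $M'\in X$. If $M'\theta$ is safe, then $M'h$ is one of its values and belongs to $C$.

Otherwise $M'\theta=M\in R$, and $M'h$ is the $\delta$-image of a version of $M$. It suffices to show that this version is foreign. Suppose it is principal. Then $\theta$ sends all variables of $M'$ to variables, so $M'$ is a variant of $M$, and all variables of $M'$ chose $M$.

A variable that chose its parent has lifts for all its child branches. Together with $M\mapsto M'$, these form a lift of $M$ and everything below it. If $M=L_0$, this is a lift of $R$. If not, $M$ is a child of one of its variables, and the corresponding variable of $M'$ could not have chosen $M$. Both cases are contradictions. □

### 4.4. From an Obstruction to a Cover

**Theorem 4.1.** *Let $C$ be reduced.*

1. *If a tree obstruction $T$ has a witness, then $C+T$ is a cover of $C$.*
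2. *If $C$ is bounded, then from any obstruction $E$ we can compute a critical tree $T$ that has a witness and satisfies $T\succeq C+E$. The time is polynomial in the sizes of $C$, $E$, and $T$.*

*In particular, every cover of a bounded $C$ is equivalent to such a clause $C+T$.*

PROOF. (1) Let $C\succ X\succeq C+T$. Lemma 4.5(2) with $R=T$ gives $T\succeq X$. Hence $X\sim C+T$.

(2) Let $T$ be a critical subset of $E$, found with Lemma 3.2. Unless $T$ is a tree with a witness, we construct an obstruction $T'$ with $C+T'\succ C+T$. We then continue with a critical subset of $T'$.

If $T$ is a tree without a witness, take $T'=fr_0(T)$, renamed apart from $C$. Lemmas 4.3 and 4.4 show that this works. With Lemma 3.2 they also show that this case can be recognized in polynomial time.

If $T$ has a cycle, take two copies $L^0,L^1$ of each literal, where $L^i$ has variables $y^i$. Exchange the superscripts at one variable occurrence on the cycle, and call the result $T'$.

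A variable-to-variable map from a tree into $T$ can be followed into $T'$ one literal at a time. So $T'$ is an obstruction by Lemma 3.2. A lift of $T$ to $C+T'$ would keep the superscript along all edges of the cycle but one, and change it on that one. This is impossible, so $C+T'\succ C+T$ by Lemma 4.1.

It remains to count the iterations. By Lemma 4.1, the image of each new critical obstruction contains the preceding one, so the number of literals never decreases. This number is bounded because $C$ is bounded. No literal becomes larger than the largest literal of $C$ and $E$.

While the number of literals stays the same, the new clause is mapped bijectively onto the old one by a substitution that is not a renaming. Then the size decreases, or it stays the same and the number of variables increases. So the loop ends, after a number of iterations polynomial in the sizes of $C$, $E$, and the final $T$. □

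## 5. GENERATING THE COVERS

In Sections 5.1–5.3, $C$ is reduced and bounded, $\mathscr F$ is a finite set of tree obstructions, and $N$ is the total size of $\mathscr L$, $C$, and $\mathscr F$. An *escape* is an obstruction $E$ such that no member of $\mathscr F$ subsumes $C+E$. The set $\{C+F\mid F\in\mathscr F\}$ is complete iff there is no escape.

**Theorem 5.1.** *Let $C$ be reduced and bounded. It is decidable in time $N^{O(\log N)}$ whether there is an escape. If there is, a cover $C+T$ that no member of $\mathscr F$ subsumes can be computed in time $N^{O(\log N)}\cdot size(T)^{O(1)}$.*

Assume that an escape exists. By Theorem 4.1 there is an escape $T$ that is a critical tree with a witness $\delta$. The algorithm does not know $T$ or $\delta$. We use them only to show that some sequence of its guesses succeeds.

### 5.1. Known Branches

Let $R$ be $T$ itself or a branch of $T$. Let $B(R)$ be the set of thin $R$-safe literals whose variables are all markers, except that the root of a branch may occur once. By Lemma 4.5(1) and Corollary 4.1, $T\succeq B(R)\cup R$. So $B(R)\cup R$ is an obstruction.

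**Lemma 5.1.** *From $C$ and $\mathscr F$ we can compute in polynomial time a set $\mathscr B$ of trees with the following property. For every branch $R$ of $T$, either $\mathscr B$ contains a variant of $R$, or $B(R)\cup R$ is an escape.*

PROOF. Do the following for each $F\in\mathscr F$ and $d\in sub(C)$. Say that $X\subseteq F$ *excludes* a variable $u$ if there is no $h$ with $Xh\subseteq C$ and $uh=d$.

```
X(u) := F for every u ∈ var(F)
while there are u, v and M ∈ X(u) such that
      X(u) \ {M} excludes v and |X(u)| ≤ |X(v)| do
    X(v) := X(u) \ {M}
add to 𝓑 every X(u) that is a tree
```

Each assignment shrinks an entry, so this takes polynomial time. At all times $X(u)$ excludes $u$.

Let $R$ be the branch at $x$ through $L$, and let $F\theta\subseteq C\cup B(R)\cup R$ for some $F\in\mathscr F$. Consider the run for this $F$ and for $d=x_L\delta$, the only $R$-value of $x$. No substitution maps $R$ into $C$ and $x$ to $d$. Otherwise Lemma 4.5(1) would extend it to all of $T$.

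Let $V=\{u\in var(F)\mid u\theta=x\}$. Since $F$ is an obstruction, Lemma 4.5(2) gives a lift of $R$ to $F$, so $V\ne\emptyset$. Choose $u\in V$ whose final entry $X(u)$ has the fewest literals.

Since $X(u)$ excludes $u$, Lemma 4.5(2) gives a lift $s$ of $R$ to $X(u)$. Then $v=xs$ belongs to $V$, and $Rs$ excludes $v$. If $X(u)$ had a literal outside $Rs$, the loop could continue. Hence $X(u)=Rs$. □

If every branch of $T$ has a variant in $\mathscr B$, let $R=T$ and let $L$ be any of its literals. Otherwise let $R$ be a branch with the fewest literals that has no variant in $\mathscr B$, and let $L$ be its literal that contains the root.

In both cases $B(R)\cup R$ is an escape. In the first case this holds because $B(T)\succeq C$. Moreover,
$$R=\{L\}\cup\bigcup S,$$
where $S$ is a set of branches that are rooted at variables of $L$ and have variants in $\mathscr B$.

### 5.2. Candidates and Sites

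The algorithm first guesses the following data:

- the literal $L$, up to renaming;
- its variables that are shared in $T$, and which of them, if any, is the root of $R$;
- for each of these variables $y$, the term $y_L\delta$;
- for each of these $y$ that is the argument of a unary function symbol $f$ in $L$, the term $f(y)^\flat\delta$.

A linear literal is determined by its sign, its predicate, and the labelled paths to its lowest occurrences, including their symbols. The guessed terms all belong to $sub(C)$, since they occur in images of foreign versions. By Corollary 4.1, the guess takes $O(\log^2N)$ bits.

These data determine $B=B(R)$, because the only seeds of $R$ that can occur in $B$ are constants and a term $f(x)$ with $x$ the root. A member of $B$ is specified by one of its instances in $C$, its lowest occurrences, and the position of the root. So $B$ can be computed in time $N^{O(\log N)}$.

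A *candidate* is obtained from a tree in $\mathscr B$ as follows. One variable that occurs in a single literal is renamed to a shared variable of $L$ other than the root. All other variables receive new, *private* names.

The set $\Gamma$ of candidates, one for each choice, has polynomial size. Since $T$ is critical, no two members of $S$ are variants by a renaming that fixes $var(L)$. We may therefore assume that $S\subseteq\Gamma$. For $U\subseteq\Gamma$ put
$$A(U)=C\cup B\cup\{L\}\cup\bigcup U .$$
Then $A(S)$ is an escape, and $A(U)$ is an obstruction whenever $S\subseteq U$.

If $K\in S$ is the branch at $y$ through $M$, its *hint* is $y_M\delta\in sub(C)$. For $I\subseteq S$, let $R_I=\{L\}\cup\bigcup I$. Let $\Gamma_I$ consist of $I$ and all candidates whose literals become $R_I$-safe when their private variables are replaced by suitable markers. Lemma 4.5(1) gives $S\subseteq\Gamma_I$.

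The set $\Gamma_I$ is computable in polynomial time from the first guess, $I$, and the hints of the members of $I$. These determine the values of the shared variables of $L$ and of their unary seeds. Each literal of a candidate can then be made safe in at most $|C|$ ways, and the candidate is a tree.

Write $Q\succeq_LE$ if $Q\theta\subseteq E$ for some $\theta$ that fixes $var(L)$.

- A *site* is a pair $(F,M)$ with $F\in\mathscr F$, where $M=L\sigma\in F$ is a variant of $L$. There are at most $N$ sites.
- The site *carries* $Q$ if $Qs\subseteq F$ for some $s$ that agrees with $\sigma$ on $var(L)$.
- The site *fits* $U$ if $F\theta\subseteq A(U)$ and $M\theta=L$ for some $\theta$.
- The site is *live* for $(I,U)$ if it fits $U$ and carries every member of $I$.

If a site carries $Q$ and fits $U$, then $Q\succeq_LA(U)$.

**Lemma 5.2.** *Let $I\subseteq S\subseteq U\subseteq\Gamma_I$. If no site is live, then $A(U)$ is an escape.*

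PROOF. Let $\eta$ replace the private variables of the members of $U\setminus I$ by markers that make them $R_I$-safe. The literals of $C$ and $B$ are $R_I$-safe as well, because the root of $R$ occurs only in $L$ within both $R$ and $R_I$. So every literal of $A(U)\eta$ is $R_I$-safe or belongs to $R_I$.

Suppose $F\theta\subseteq A(U)$ with $F\in\mathscr F$. By Lemma 4.5(2), $R_I$ has a lift $s$ to $F$ along $\theta\eta$. Since $\eta$ only replaces private variables by markers, $Ls\theta=L$. Hence $(F,Ls)$ is a live site. □

Removing a candidate from $U$ need not remove it from $A(U)$ in the sense of $\succeq_L$, since it may be folded onto several other candidates. We therefore cut the candidates into pieces for which this cannot happen. Put
$$U_Q=\{K\in U\mid Q\not\succeq_LK\}.$$

**Lemma 5.3.** *For $U\subseteq\Gamma$ we can compute, in time polynomial in the size of $A(U)$, a set of $N^{O(1)}$ clauses, the pieces of $U$, such that:*

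1. *For every piece $Q$, we have $Q\succeq_LK$ for some $K\in U$.*
2. *If $Q\succeq_LA(S)$ for all pieces $Q$, then $A(U)\succeq A(S)$.*
3. *No piece $Q$ satisfies $Q\succeq_LA(U_Q)$.*

PROOF. Start with the members of $U$ as pieces. Then 1 and 2 hold. Each piece is connected and acyclic in its private variables, and this will remain so. Whenever a piece satisfies $Q\succeq_LA(\emptyset)$, delete it. This preserves 2.

Suppose a remaining piece has $Q\theta\subseteq A(U_Q)$, where $\theta$ fixes $var(L)$. Apply $\theta$ to those private variables of $Q$ whose image contains no variable outside $var(L)$. Split the result into the classes of literals that are connected by the remaining private variables.

The clauses $A(\emptyset)$ and $K\in U_Q$ pairwise share only variables of $L$. So $\theta$ maps each class into a single one of them. At least one private variable has been eliminated. Otherwise $Q$ itself would be mapped into $A(\emptyset)$ or into a member of $U_Q$, and both are excluded.

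Replace $Q$ by the classes, deleting those that are mapped into $A(\emptyset)$. This preserves 1 and 2. The total number of literals does not increase, and every literal still has an instance in $A(U)$. The number of private variables decreases. So after polynomially many steps 3 holds. □

### 5.3. The Halving Algorithm

After the first guess, the algorithm proceeds as follows.

```
I := ∅;  U := Γ_∅
repeat ⌊log₂ N⌋ + 2 times
    U′ := {K ∈ U | more than half of the live sites carry K}
    output A(U) and A(U′)
    guess one of the following steps:
        (a) guess K ∈ U \ U′ and a hint;  I := I ∪ {K};  U := U ∩ Γ_I
        (b) guess a piece Q of U′;  U := U′_Q
```

PROOF OF THEOREM 5.1. We describe a run that maintains $I\subseteq S\subseteq U\subseteq\Gamma_I$ until it outputs an escape. Since $I$ only grows and $U$ only shrinks, no site ever becomes live again. In each round, take the first of the following cases that applies.

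1. *No site is live.* Then $A(U)$ is an escape by Lemma 5.2.
2. *Some $K\in S$ lies outside $U'$.* Take step (a) with $K$ and its true hint. Only sites that carry $K$ remain live, and these are at most half.
3. *Every piece $Q$ of $U'$ satisfies $Q\succeq_LA(S)$.* Since $S\subseteq U'$, Lemma 5.3(2) gives $A(U')\sim A(S)$. So $A(U')$ is an escape.
4. *Some piece $Q$ of $U'$ has $Q\not\succeq_LA(S)$.* Take step (b) with $Q$. Then $S\subseteq U'_Q$. By Lemma 5.3(1), more than half of the live sites carry $Q$. By Lemma 5.3(3), none of these fits $U'_Q$.

Every round thus outputs an escape or halves the number of live sites. Hence this run outputs an escape.

Each round guesses $O(\log N)$ bits, so there are $N^{O(\log N)}$ runs, including the first guess. Each run takes time $N^{O(\log N)}$. We try them all and test every output for being an escape, using Lemma 3.2 and the fact that $\mathscr F$ consists of trees.

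If no output passes, there is no escape. If $E$ passes, Theorem 4.1 gives a cover $C+T\succeq C+E$ within the stated time. No member of $\mathscr F$ subsumes this cover. □

### 5.4. Consequences for Refinement

**Corollary 5.1.** *Let $C$ be reduced and have a finite and complete cover set.*

1. *Such a set can be computed in time $N^{O(\log N)}$, where $N$ is the total size of input and output.*
2. *Given a finite set $\mathscr G$ of reduced proper specializations of $C$, completeness of $\mathscr G$ is decidable in time $N^{O(\log N)}$, where $N$ is the input size.*

PROOF. For 1, start with $\mathscr F=\emptyset$ and apply Theorem 5.1 until there is no escape.

For 2, consider the members of $\mathscr G$ in which exactly one connected component is an obstruction and that component is a tree. Let $\mathscr F$ be the set of these trees. Such a member is equivalent to $C+F$, where $F$ is its tree. So $\mathscr G$ is complete if there is no escape.

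Conversely, if $\mathscr G$ is complete, then every cover $C+T$ with $T$ a critical tree is equivalent to a member. That member is reduced, so it is a variant of a subset of $C+T$. This subset contains $T$ by Lemma 4.1. Hence $\mathscr F$ contains a variant of $T$, and there is no escape. □

Call a refinement operator $\rho$ *proper at* $C$ if $\rho(C)$ contains only proper specializations of $C$. As in [9], $\rho$ is *locally finite* if every $\rho(C)$ is finite and computable. It is *complete* if every proper specialization is reachable, up to equivalence, in finitely many steps.

**Corollary 5.2.** *There is a locally finite and complete downward refinement operator for all clauses of $\mathscr L$ that is proper at every bounded clause. No such operator is proper at any other clause.*

PROOF. The second statement follows from Lemma 3.1. For the first, note that boundedness is decidable by reducing the clause and applying Theorem 3.1.

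If $C$ is bounded, let $\rho(C)$ contain a cover set and all proper specializations of size at most $size(C)$. Otherwise let it contain all specializations of size at most $2\,size(C)$. Variants are identified.

Let $C\succ D$. From a bounded clause, move to a cover that subsumes $D$. From an unbounded clause, move to a larger equivalent clause by adding a redundant literal with new variables. No clause is visited twice. So we reach a clause equivalent to $D$, or one at least as large as $D$. In the latter case $D$ is one step away. □

## 6. LOWER BOUNDS

### 6.1. Bounded Clauses

Kobayashi, Kurita, and Wasa [8] proved that, under the Exponential Time Hypothesis, the minimal transversals of a hypergraph cannot be listed in time polynomial in input and output.

**Theorem 6.1.** *Under the Exponential Time Hypothesis, cover sets of reduced bounded clauses cannot be computed in output-polynomial time. This holds for the language with just three binary predicates $r,s_0,s_1$.*

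PROOF. Let $H$ be a nonempty hypergraph in which no edge contains another. We may take its vertices to be the binary words of length $k\geq1$. The clause $C$ has a variable $V_w$ for each word of length at most $k$ and a variable $X_e$ for each edge $e$. Its literals are

- $s_b(V_{bw},V_{w'})$, for $|w|<k$ and $w'$ a prefix of $w$;
- $r(X_e,V_w)$, for $w\notin e$.

The words spelled by $s$-paths from $V_w$ are exactly the prefixes of $w$. Also, $V_w$ ends an $s$-path with $k-|w|$ literals. So a substitution that maps $C$ into itself fixes every $V_w$, and then every $X_e$. Thus $C$ is reduced.

The following trees are obstructions:

1. the three most general negative literals;
2. two literals sharing a variable that is the first argument of $r$ in one of them but not in the other;
3. the $s$-paths with $k+1$ literals;
4. two $s$-paths from one variable that spell $w0$ and $w1$, for $|w|<k$;
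5. for each minimal transversal $t$, the tree $T_t$ that has, for each $w\in t$, a literal $r(X,Y_w)$ and an $s$-path from $Y_w$ spelling $w$.

Suppose none of them subsumes $E$. Map each variable that is not a first argument of $r$ to $V_w$, where $w$ is the longest word spelled from it. For every other variable $X$, the words of length $k$ spelled from its $r$-successors miss some edge $e$. Map $X$ to $X_e$. This shows $E\succeq C$, so $C$ is bounded.

No other tree in the list subsumes $C+T_t$. Hence the covers are the clauses $C+T_t$ and at most $O(2^k)$ others. In any clause equivalent to $C+T_t$, the set $t$ is the only transversal among the sets of words of length $k$ spelled from the $r$-successors of a variable. So an output-polynomial algorithm for covers would give one for minimal transversals. □

### 6.2. Arbitrary Clauses

**Theorem 6.2.** *It is EXPTIME-hard to decide whether a reduced function-free clause has a downward cover, the language being part of the input. In particular, no quasi-polynomial algorithm decides this.*

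PROOF. It is EXPTIME-hard to decide whether a nondeterministic tree automaton, over symbols of rank at most two, rejects some term [13]. We may assume that the automaton accepts every constant.

Take a predicate $p_g$ of arity $n+2$ for each symbol $g$ of rank $n$, a binary predicate $fin$, and the unary labels introduced below. For a term $t$, the tree $D_t$ has a variable for each node. It has a literal $p_g(z,x,x_1,\dots,x_n)$ for each node $x$ with symbol $g$ and children $x_i$, and a literal $fin(z,x)$ for the root $x$. Each $z$ is a new variable.

The clause $C$ is the union of three variable-disjoint parts.

- $W$ has two variables, called $0$ and $1$. It contains all literals over them, of both signs, except the atoms $p_g(b,0,1,\dots,1)$ and $fin(b,1)$ for $b\in\{0,1\}$. By unit propagation, $E\not\succeq W$ iff $D_t\succeq E$ for some $t$.
- $A$ has the states as variables. It has $p_g(z,q,q_1,\dots,q_n)$ for each transition $g(q_1,\dots,q_n)\to q$ and $fin(z,q)$ for each final state $q$, with $z$ new each time. Every variable of $A$ gets its own unary label. Components of $A$ that subsume $W$ are then deleted.
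- $Z$ has a central variable. For each sign, predicate, and argument position, it has one literal with the center in that position and new variables elsewhere.

The clause $C$ is reduced, as we now check. A substitution mapping $C$ into itself maps $W$ into $W$, the only part with repeated variables in a literal, and then fixes $0$ and $1$. It fixes the center of $Z$, the only variable that occurs in all positions, and hence fixes $Z$. A component of $A$ subsumes neither $W$ nor $Z$, so its labels force it to be fixed.

Furthermore, $D_t\succeq Z$ only if $t$ is a constant. So $D_t\succeq C$ iff the automaton accepts $t$.

Suppose $t$ is rejected. For each node $x$, map $x_L$ to $0$ if $L$ is the $p_g$-literal of that node, and to $1$ otherwise. Map the copies of the variables $z$ to $0$. This sends every foreign version into $W$. By Theorem 4.1(1), $C+D_t$ is a cover.

Conversely, a cover is equivalent to $C+T$ for any critical subset $T$ of it. If $T$ had a cycle, Theorem 2.1(3) would give an obstruction $T'\succeq T$ containing no variant of $T$. By Lemma 4.1, $C+T'$ would lie strictly between $C$ and $C+T$. So $T$ is a tree, and it has a witness $\delta$ by Lemma 4.3.

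Since $T\not\succeq Z$, some literal of $T$ has two shared variables. This literal has two foreign versions with the same first argument. Their images are distinct by Lemma 4.4. In $A$ and $Z$, a literal is determined by its sign, predicate, and first argument. So both images lie in $W$.

For any literal with two shared variables, the foreign versions are connected and contain all copies of its variables. Such literals form a connected subtree that contains every shared variable of $T$. Hence the set of all foreign versions is connected, and $\delta$ maps it into $W$.

So $T$ also has a witness with respect to the reduced clause $W$. Since $T\not\succeq W$, we have $D_t\succeq T$ for some $t$. Lemma 4.5(2), applied to $W$ with $R=T$, gives $T\succeq D_t$. Therefore $D_t\not\succeq C$, and $t$ is rejected.

The last statement follows from the time hierarchy theorem. □

## 7. CONCLUSIONS

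The failure of ideal downward refinement under θ-subsumption can be located clause by clause, also in the presence of function symbols. A polynomial test identifies the reduced clauses that have a finite and complete cover set. For these clauses the covers can be generated, and a proposed set of reduced refinements can be checked for completeness, in quasi-polynomial time. Output-polynomial generation is impossible under the Exponential Time Hypothesis. For arbitrary reduced clauses, even the existence of one cover is EXPTIME-hard to decide.

We have not determined the best exponent in Theorem 5.1. Our results concern the set of all clauses, and they do not address covers within Horn or size-bounded sublanguages, or covers under logical implication.
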